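# Discovering Minimal Single-Occurrence Regular Expressions with Interleaving

Claude

*Autonomous unpublished manuscript*

**Abstract.** A schema inferred from XML documents should accept the examples, and no other schema of the same kind should accept them with a smaller language. For single-occurrence regular expressions, such a minimal expression can be found in polynomial time. We determine what happens when interleaving is added. Computing a minimal single-occurrence regular expression with interleaving (SOIRE) is NP-hard, although any inclusion-minimal answer is allowed, and even if no example is longer than seven symbols. The same holds for process trees with unique labels. In contrast, we give a polynomial-time algorithm for the SOIREs in which iteration is applied only to disjunctions of symbols, with concatenation, disjunction and interleaving nested freely. We also show that inclusion between SOIREs is PSPACE-hard.

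## 1 Introduction

Data-centric XML often mixes ordered and unordered content. Consider the records of a shop in which every order $o$ is followed by a payment $p$ and a shipment $s$, in either sequence. With the interleaving operator, the content model is $(o(p\&s))^+$. Without it, every expression that uses each symbol once and accepts both $ops$ and $osp$ also accepts $op$, an order that is never shipped. A schema learner should avoid such needless generalization. It should return an expression whose language is minimal, under inclusion, among those that contain the examples.

Regular expressions cannot be identified in the limit from positive data [10], so work on schema inference uses restricted classes. Bex et al. [2] introduced single-occurrence regular expressions (SOREs) and chain regular expressions (CHAREs). Freydenberger and Kötzing [9] computed minimal expressions for both classes in polynomial time. Ciucanu and Staworko [4] did so for two unordered classes without concatenation.

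Peng and Chen [16] raised the problem for expressions that combine order with interleaving. They introduced SIREs, which are interleavings of chains of symbols. Larger classes followed, among them ISIREs [8] and finally all single-occurrence regular expressions with interleaving (SOIREs) [13]. SOIREs cover more than 93% of the expressions in a corpus of 4,526 Relax NG schemas [13].

None of the learners for these classes guarantees a minimal result. Those of [8, 13, 16] rely on approximate independent sets, and that of [18] trains a neural network. Wang and Zhang [17] showed that the learner of [13] only ever iterates single symbols. The NP-hardness argument of [16] does not settle the problem either. It concerns the number and lengths of the chains, and an inclusion-minimal SIRE can in fact be found greedily (Proposition 1). A hardness proof for minimality itself must handle a learner that may choose any of the minimal expressions.

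Our contributions are the following.

- We prove that computing a minimal SOIRE is NP-hard, even for strings of length at most seven (Theorem 1). We construct a sample for which *every* minimal SOIRE reveals whether a given formula is satisfiable. The result extends to the process trees used in process mining [12].
- We give a polynomial-time algorithm for minimal *conflict-free* SOIREs (Theorem 2). This is the class of Colazzo, Ghelli and Sartiani [5] without counting. It contains the SIREs, the ISIREs, the CHAREs and all outputs of the learner of [13].
- We prove that inclusion of SOIREs is PSPACE-hard (Proposition 2). For conflict-free expressions it is known to be polynomial [5].

Section 2 fixes notation and Section 3 discusses minimality. Section 4 proves the hardness theorem, Section 5 presents the algorithm, and Section 6 concludes.

## 2 Preliminaries

For languages $L_1$ and $L_2$, the language $L_1\&L_2$ consists of all interleavings of a string of $L_1$ with a string of $L_2$.

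**Definition 1.** A *SOIRE* is an expression built from symbols by the unary operators $?$ and $+$ and the binary operators $\cdot$, $|$ and $\&$, in which each symbol occurs at most once. We write $E^*$ for $(E^+)^?$. For a set $A=\{a_1,\dots,a_k\}$ we write $A^+$ for $(a_1|\cdots|a_k)^+$. A SOIRE is *conflict-free* if $+$ occurs only in subexpressions of the form $A^+$.

A SORE is a SOIRE without $\&$. A SIRE is an interleaving of *chains*, each a concatenation of terms $a$, $a^?$, $a^+$ or $a^*$.

We write $\alpha(E)$ for the alphabet of $E$ and $L(E)$ for its language. We put $L^\circ(E)=L(E)\setminus\{\varepsilon\}$, and write $E\equiv F$ if $L(E)=L(F)$. The expression $E$ is *nullable* if $\varepsilon\in L(E)$. The projection $\pi_A$ erases all symbols outside $A$. A *factor* is a contiguous substring.

Let $N$ be a subexpression of $E$. A derivation of $w\in L(E)$ divides $\pi_{\alpha(N)}(w)$ into consecutive strings of $L(N)$, which we call the *passes* of $N$. Each pass of $N$ lies within one pass of its parent. If two positions of $w$ belong to one pass of $N$, then so does every position between them that carries a symbol of $N$.

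A SOIRE is *loose* if it accepts each of its symbols as a string of length one. This holds exactly when all operands of $\cdot$ and $\&$ in it are nullable. In particular, subexpressions of loose expressions are loose.

**Lemma 1.** Let $Q$ be loose.

(a) $L(Q)\cup\{\varepsilon\}$ is closed under subsequences, and hence under factors.

(b) A nonempty string over $\alpha(Q)$ is in $L(Q)$ if all its subsequences of length two are.

(c) If $Q$ is not nullable, it is equivalent to a disjunction of symbols and expressions $A^+$.

(d) If $Q$ and $G$ are nullable and have disjoint alphabets, then $(G^*\&Q)^*\equiv(G\&Q)^*$.

*Proof.* A loose expression $H^+$ accepts every nonempty string over $\alpha(H)$. Given this, (a) and (b) follow by induction. In (b), the hypothesis forces the string to use only one operand of a disjunction and to respect the order of a concatenation, and it carries over to the projections on the operands.

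For (c), any occurrence of $?$, $\cdot$ or $\&$ would make $Q$ nullable.

For (d), cut a string of $G^*\&Q$ between consecutive passes of $G$. By closure under factors, every resulting segment is in $L(G\&Q)$. The other inclusion is clear. ∎

## 3 Descriptivity

A *sample* is a finite set $S$ of strings, not all empty. We write $\Sigma$ for its alphabet. The following notion goes back to Angluin's descriptive patterns [1].

**Definition 2** ([9, 16]). Let $\mathcal D$ be a class of expressions. An expression $E\in\mathcal D$ is *minimal* for $S$ in $\mathcal D$ if $S\subseteq L(E)$ and no $F\in\mathcal D$ satisfies $S\subseteq L(F)\subsetneq L(E)$.

Only expressions with alphabet $\Sigma$ matter. Any other symbol can be replaced by $\emptyset$ and simplified away, which makes the language smaller. There are finitely many SOIRE languages over $\Sigma$, and $\Sigma^*$ is one of them, so a minimal SOIRE always exists.

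The reduction in [16] asks for a SIRE with as few and as long chains as possible. This is more than Definition 2 requires. For $\{abcd,adbc\}$, both $abc\,\&\,d$ and $ad\,\&\,bc$ are minimal SIREs, as the next proof shows.

**Proposition 1.** A minimal SIRE can be computed in polynomial time.

*Proof.* Give each symbol the tightest multiplicity that the sample permits, and start with one chain per symbol. Merge two chains whenever some linear order extends both and is respected by the sample. This is an acyclicity test.

Let $E$ be the result, and let $F$ be a SIRE with $S\subseteq L(F)\subseteq L(E)$. The multiplicities of $F$ are those of $E$, and every chain of $E$ is a subsequence of a chain of $F$. No two chains of $E$ lie in the same chain of $F$, since they would have been merged. Thus $F\equiv E$. ∎

For general SOIREs, even comparing two given candidates is hard. When symbols may repeat, inclusion with interleaving is EXPSPACE-complete [15]. The single-occurrence restriction makes membership polynomial [18], but inclusion remains hard.

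**Proposition 2.** Deciding $L(E)\subseteq L(F)$ for a SORE $E$ and a SOIRE $F$ is PSPACE-hard.

*Proof.* It is PSPACE-complete to decide whether a target marking is reachable in a 1-safe Petri net [3]. Let the places be $1,\dots,n$. The symbol $p_j$ stands for marking place $j$ and $q_j$ for emptying it. Put
$$M_j=\big((p_j^+|q_j^+)^?\ \&\ c_j\big)^* .$$
Let $y_1,\dots,y_{k+1}\in\{p_j,q_j\}$. The string $y_1c_j\cdots y_kc_j$ is always in $L(M_j)$. The string $y_1c_j\cdots y_kc_jy_{k+1}$ is in $L(M_j)$ exactly when $y_t=y_{t+1}$ for some $t$. Indeed, it needs $k$ iterations, so one of them contains two consecutive $y$'s. Conversely, $y_tc_jy_{t+1}$ can be one iteration, with iterations $yc_j$ before it and $c_jy$ after it.

Encode a transition by the strings $q_jc_j$ for its input places, followed by $p_jc_j$ for its output places. Let $t_1,\dots,t_m$ be these encodings. Let $u$ list $p_jc_j$ for the initially marked places and $q_jc_j$ for the others. Let $x_j=q_j$ if the target marks $j$, and $x_j=p_j$ otherwise. With new symbols $l,r,z$, define
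$$E_0=u\,(t_1|\cdots|t_m)^*\,(l\,z\,x_1\,r)(l\,c_1x_2\,r)\cdots(l\,c_{n-1}x_n\,r)(l\,c_n\,z\,r),$$
$$F_0=\big(M_1\&\cdots\&M_n\ \&\ (lr)^*\ \&\ z^?\big)^* .$$
The target is reachable if and only if $L(E_0)$ contains a string in which $p_j$ and $q_j$ alternate for every $j$.

Let $w\in L(E_0)$. A derivation of $w$ in $F_0$ must end an outer iteration between the two $z$'s, and it cannot do so inside a block $l\cdots r$. So it does so between some $x_j$ and the following $c_j$. Then the projection of the prefix is in $L(M_j)$, and $p_j,q_j$ do not alternate. Conversely, if they do not alternate, a single cut at this position derives $w$. Hence $L(E_0)\subseteq L(F_0)$ if and only if the target is unreachable.

Finally, give each symbol occurrence in $E_0$ its own name. In $F_0$, replace each renamed symbol by the disjunction of its names. This preserves inclusion and non-inclusion, and yields a SORE and a SOIRE. ∎

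## 4 Minimal SOIREs

Proposition 2 does not show that minimal SOIREs are hard to find, because a learner need not compare arbitrary candidates. In this section we prove that they are.

**Theorem 1.** From a 3-CNF formula one can compute in polynomial time a sample $S$, with strings of length at most seven, such that satisfiability can be decided in polynomial time from any minimal SOIRE for $S$. Hence computing a minimal SOIRE is NP-hard.

The starting point is the expression $\big((A^+|B^+)^?\ \&\ (c^+\&b^*)^?\big)^*$. Every $b$ must share an iteration with a $c$. So for $x,y,z\in A\cup B$, the string $c\,x\,y\,b\,y\,z\,c$ is accepted exactly when $y$ lies on the same side as $x$ or as $z$. Finding a partition that meets many such conditions is hard.

A learner could avoid this task by separating only a few symbols and leaving the others free. To prevent that, we arrange three copies of the task in a cycle, where the symbols of each copy play the role of $c$ for the preceding copy. Avoiding the task in one copy lifts the conditions on the preceding copy, which minimality then forces into the role of $c$. Because the cycle is odd, some copy has to be solved in full.

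### 4.1 The Sample

Let $V$ be a finite set and $\mathcal T\subseteq V^3$. A partition of $V$ is a *solution* if it has at least two classes and, for each $(x,y,z)\in\mathcal T$, the class of $y$ contains $x$ or $z$. Satisfiability problems that exclude the constant assignments were studied in [6]. We give the short proof for this one.

**Lemma 2.** Deciding whether $(V,\mathcal T)$ has a solution is NP-hard.

*Proof.* Given a 3-CNF formula, let $V$ consist of two elements $t,f$, all literals, and an element $s$ for each clause. Take the following triples:

- $(t,v,f)$ for each $v\in V\setminus\{t,f\}$;
- $(v,f,\bar v)$ for each variable $v$;
- $(\ell_1,s,\ell_2)$ and $(s,t,\ell_3)$ for each clause $\ell_1\vee\ell_2\vee\ell_3$ with element $s$.

In a solution, $t$ and $f$ lie in different classes, since otherwise there is only one class. The class of $t$ then contains no complementary literals, and it contains a literal of every clause.

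Conversely, take a satisfying assignment. Put into one class $t$, the true literals, and each $s$ for which $\ell_1$ or $\ell_2$ is true. Put everything else into a second class. ∎

Fix $(V,\mathcal T)$. Indices $i$ are taken modulo 3. Let $Z_i=\{v_i:v\in V\}$ be three disjoint copies of $V$, whose elements we call *points*. Add three symbols $b_0,b_1,b_2$, called *links*. Put $\Sigma_i=Z_i\cup\{b_i\}$ and $\Sigma=\Sigma_0\cup\Sigma_1\cup\Sigma_2$, and fix a point $c_i\in Z_i$ for each $i$.

A pair of symbols is *critical* if it consists of two distinct points of the same $Z_i$. All other pairs, including the pairs $(p,p)$, are *ordinary*. The set $S_0$ consists of

- the strings $pq$ with $(p,q)$ critical, and
- the strings of length at most six in which no two symbols form a critical pair, and in which $b_i$ occurs only if some point of $Z_i$ occurs.

The sample is
$$S=S_0\ \cup\ \{\,c_{i+1}\,x_i\,y_i\,b_{i+1}\,y_i\,z_i\,c_{i+1}\ :\ (x,y,z)\in\mathcal T,\ i=0,1,2\,\}.$$
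It has $O(|V|^3)$ strings. We use the following property repeatedly.

> (∗) If a string $v$ has length at most three and no critical pair, then $uv\in S_0$ for some string $u$ of points.

To obtain $u$, take a point of $Z_i$ for each link $b_i$ in $v$, using the one in $v$ if there is one.

### 4.2 Expressions That Accept the Sample

A *knot* is a SOIRE
$$\big((C_1^+|\cdots|C_r^+)\ \&\ B^*\big)^?$$
with the following properties, where $A=C_1\cup\dots\cup C_r$:

- $B$ is a nonempty set of links, and $Z_i\subseteq A$ for every $b_i\in B$;
- $r=1$, unless $A$ is one of the sets $Z_i$.

The symbols of $A$ are the *anchors* of the knot, and the links of $B$ are *tied*. A pass of a knot that contains a tied link also contains an anchor.

A *filler* is a loose nullable SOIRE that accepts $pq$ for every ordinary pair $(p,q)$ of its symbols. Knots and fillers are called *parts*.

A *frame* is a SOIRE $(G_1\&\cdots\&G_m)^*$ in which each operand $G_j$ is a part or a frame, and in which one of the following holds:

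- at least two operands are not fillers;
- exactly one operand is not a filler, and it is a knot with $r=1$.

The frames occurring in a frame $F$, including $F$ itself, are its *loops*. The *home* of a part is the loop of which it is an operand.

**Proposition 3.** Every SOIRE $F$ over $\Sigma$ with $S_0\subseteq L(F)$ is equivalent to $\Sigma^*$ or to a frame.

*Proof.* *Step 1: ties.* Every symbol begins some string of $S_0$ and ends some string of $S_0$. Hence both operands of every concatenation in $F$ are nullable. Call a subexpression $N\&M$ (or $M\&N$) a *tie* if $N$ is not nullable. A subexpression without ties is loose.

A pass of a tie that contains a symbol of $M$ also contains a symbol of $N$. Each point is a string of $S_0$, so $M$ contains only links. Since $xb_i\in S_0$ for all $x\in Z_i$, we have $Z_i\subseteq\alpha(N)$ whenever $b_i\in\alpha(M)$. Thus every tie contains points, so $M$ contains no tie and is loose. It is nullable because the points of $N$ are strings of $L(F)$.

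Let $p,q\in\alpha(M)$, and take $upq\in S_0$ by (∗). The pass of the tie containing $q$ contains a symbol of $N$, which must lie in $u$. So $pq$ is a factor of a pass of $M$. By Lemma 1(a,b), $M\equiv\alpha(M)^*$.

*Step 2: no tie lies below a disjunction or a concatenation.* Suppose that one does. Let $y$ be a symbol of the other operand of that disjunction or concatenation, let $b\in\alpha(M)$, and take $uyb\in S_0$. The pass of the tie containing $b$ reaches back into $u$. So $y$ occurs inside a pass of the operand that contains the tie. Neither operator allows this.

*Step 3: subexpressions that contain a tie.* By Step 2, the root of such a subexpression $H$ is $?$, $+$ or $\&$. If $H$ is not nullable, it is a tie or has the form $N^+$ with $N$ not nullable. Induction, using Step 1 and the identity $(N\&B^*)^+\equiv N^+\&B^*$, gives
$$H\equiv N_0\ \&\ B^* .$$
Here $N_0$ is loose and not nullable, $B$ is a nonempty set of links, and $Z_i\subseteq\alpha(N_0)$ for all $b_i\in B$. Call $(N_0\&B^*)^?$ a *preknot*. A second induction shows that a nullable $H$ is equivalent to an expression built by $\&$ and $*$ from preknots and loose nullable expressions.

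*Step 4: loops.* Every string of length two is a factor of a string of $S_0$. Therefore every symbol, disjunction and concatenation of $F$ is in the scope of a $+$. So $F$ is built from expressions $G^+$ by $?$ and $\&$, and $L(F)$ is closed under concatenation. Since $\varepsilon\in S_0$, we have $F\equiv F^*$. If $F$ has no tie, it is loose and $F\equiv\Sigma^*$.

Otherwise, write $F^*$ in the form given by Step 3. Each starred subexpression that contains a preknot is the star of an interleaving of preknots, loose nullable expressions and smaller subexpressions of the same kind. Suppose that only one of these operands is not loose.

- If that operand is starred, remove its star by Lemma 1(d). Repeat this as long as possible.
- If it is a preknot $K=(N_0\&B^*)^?$, use Lemma 1(d) to replace it by $K^*\equiv(\alpha(N_0)^+\&B^*)^?$, a knot with $r=1$.

*Step 5: parts.* Let $G$ be a loose operand, or a preknot not replaced in Step 4. Another operand of the same interleaving contains a preknot $K$. Let $b$ be a tied link of $K$, let $(p,q)$ be an ordinary pair over $\alpha(G)$, and take $upqb\in S_0$. The pass of $K$ containing $b$ reaches back into $u$. Hence $p$ and $q$ lie in one pass of the interleaving, and $pq$ is a factor of a pass of $G$.

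If $G$ is loose, it therefore accepts $pq$, so it is a filler. If $G=(N_0\&B^*)^?$, then $N_0$ accepts all ordinary pairs of its symbols. These include the pairs $(p,p)$, so Lemma 1(c) gives $N_0\equiv C_1^+|\cdots|C_r^+$. Take $b_i\in B$. Every symbol of $\alpha(N_0)\setminus Z_i$ forms an ordinary pair with every point of $Z_i$. So $r=1$ unless $\alpha(N_0)=Z_i$, and $G$ is a knot. ∎

Let $F$ be a frame with alphabet $\Sigma$. We call $(x,y)\in V^2$ *$i$-blocked* if

- $b_{i+1}$ is tied,
- $x_i$ and $y_i$ belong to the same part $G$ and $x_iy_i\notin L(G)$, and
- $b_{i+1}$ occurs in the home of $G$.

Let $D_i(F)$ be the set of $i$-blocked pairs.

**Lemma 3.** Let $F$ be a frame with alphabet $\Sigma$.

(a) $S_0\subseteq L(F)$.

(b) $c_{i+1}x_iy_ib_{i+1}\in L(F)$ if and only if $(x,y)\notin D_i(F)$.

(c) $S\subseteq L(F)$ if and only if there are no $i$ and $(x,y,z)\in\mathcal T$ with both $(x,y)$ and $(y,z)$ in $D_i(F)$.

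*Proof.* Every part is nullable and accepts each of its symbols other than a tied link. So every loop accepts all strings over its alphabet that have no tied link. This covers the first kind of string in $S_0$.

For a string of the second kind, every part accepts its projection. For fillers this is Lemma 1(b), and for knots it follows from the definition. One iteration of each loop then derives the string. This proves (a).

For (b) and (c), write $b,c$ for $b_{i+1},c_{i+1}$, and drop the index $i$ from points. If $b$ is not tied, then $D_i(F)=\emptyset$ and all strings in question are accepted. So let $b$ be tied in the knot $K$, which has $c$ as an anchor. If $K$ contains a point of $Z_i$, then it has $r=1$.

Suppose that $(x,y)$ is not blocked. We derive $cxyb$ with one iteration of each loop that contains $K$. The other loops see only points and accept them. The knot $K$ accepts its projection. Any other part whose home contains $K$ sees $\varepsilon$, one point, or $xy$. It accepts in the last case because the pair is not blocked. The same argument derives $bxyc$. Since $L(F)$ is closed under concatenation and contains all points, $cxybyzc$ is accepted if $(x,y)$ or $(y,z)$ is not blocked.

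Suppose that $(x,y)$ is blocked in the part $G$. Then $G\ne K$. In a derivation of $cxyb$, the pass of $K$ containing $b$ must contain $c$. The home of $G$ contains $K$, so $xy$ is a factor of a pass of $G$. For both kinds of part this implies $xy\in L(G)$, a contradiction.

If $(y,z)$ is blocked too, then $x,y,z$ all belong to $G$. In a derivation of $cxybyzc$, the pass of $K$ containing $b$ must contain one of the two $c$'s. This gives the same contradiction for $xy$ or for $yz$. ∎

### 4.3 Hardness of Exact Identification

For a SOIRE $F$, let $\Gamma_i(F)$ be the undirected graph on $V$ that joins $x$ and $y$ whenever $c_{i+1}x_iy_ib_{i+1}\in L(F)$. It depends only on $L(F)$.

For a partition $P$ of $V$, let $D(P)$ be the set of pairs whose elements lie in different classes. Let
$$K_i(P)=\big((C_1^+|\cdots|C_r^+)\ \&\ b_i^*\big)^?,$$
where $C_1,\dots,C_r$ are the copies in $Z_i$ of the classes of $P$. We call these knots *pure*. Write $\top$ for the partition with one class and $\bot$ for the partition into singletons.

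**Proposition 4.** If $(V,\mathcal T)$ has a solution and $F$ is a minimal SOIRE for $S$, then some $\Gamma_i(F)$ is disconnected.

*Proof.* The frame $(K_0(\top)\ \&\ (\Sigma_1\cup\Sigma_2)^*)^*$ has no blocked pairs, so it accepts $S$. It rejects $b_0$. Hence $\Sigma^*$ is not minimal, and by Proposition 3 we may assume that $F$ is a frame.

A knot that is not pure has the form $(A^+\&B^*)^?$. Replace it by the operands $K_i(\top)$ for $b_i\in B$, together with the filler $W^*$ if the set $W$ of remaining anchors is nonempty. The result is a frame whose language is contained in $L(F)$. The tied links are unchanged, and the parts removed or introduced block nothing. By Lemma 3 the new frame accepts $S$, and by minimality it is equivalent to $F$. So we may assume that all knots are pure.

Let $P$ be a solution, and suppose that all three graphs are connected. After rotating the indices, we will construct a frame $F'$ with
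$$L(F')\subseteq L(F),\qquad D_0(F')=D(P),\qquad D_1(F')\subseteq D_1(F),\qquad D_2(F')\subseteq D_2(F).$$
By Lemma 3, $F'$ accepts $S$ and $\Gamma_0(F')$ is disconnected. Thus $L(F')\ne L(F)$, which contradicts minimality.

*Case 1: $F$ has one knot.* An interleaving of fillers is a filler, so we may write $F=(K_0(\top)\&Q)^*$, where $Q$ is a filler over $\Sigma_1\cup\Sigma_2$. Erase the symbols of $\Sigma_1$ from $Q$. By Lemma 1(a), this gives a filler $Q_2$ with language $L(Q)\cap\Sigma_2^*$. Put
$$F'=\big(K_0(P)\ \&\ K_1(\bot)\ \&\ Q_2\big)^* .$$
In a string of $K_1(\bot)\&Q_2$, every subsequence of length two is an ordinary pair or belongs to $L(Q_2)$. By Lemma 1(b), the string is in $L(Q)$. Also $L(K_0(P))\subseteq L(K_0(\top))$, so $L(F')\subseteq L(F)$.

The link $b_1$ is now tied, so $D_0(F')=D(P)$. The link $b_2$ is not tied, so $D_1(F')=\emptyset$. Finally, $D_2(F')=D_2(F)$.

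*Case 2: $F$ has at least two knots.* Let $\Lambda$ be an innermost loop that contains at least two knots. Any two residues modulo 3 are consecutive, so we may assume that $\Lambda$ contains the knots over $\Sigma_0$ and $\Sigma_1$. They lie in different operands of $\Lambda$. The operand containing $\Sigma_0$ has one of two forms.

- It is a knot $K_0(P')$. Then $D_0(F)=D(P')$, and connectedness gives $P'=\top$. Replace it by $K_0(P)$.
- It is a loop $(K_0(\top)\&Q)^*$, where the filler $Q$ may be absent and uses only symbols of $\Sigma_2$. Replace it by the operands $K_0(P)$ and $Q$.

In both cases we obtain a frame $F'$ with $L(F')\subseteq L(F)$. The home of $K_0(P)$ contains $b_1$, so $D_0(F')=D(P)$. The only other part whose home changes is $Q$, and both its old and its new home contain $b_0$. So $D_1$ and $D_2$ are unchanged. ∎

*Proof of Theorem 1.* Construct $(V,\mathcal T)$ by Lemma 2, construct $S$, and let $F$ be any minimal SOIRE for $S$. The graphs $\Gamma_i(F)$ can be computed in polynomial time by listing, bottom-up, the strings of length at most four of each subexpression.

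If there is a solution, one of the graphs is disconnected by Proposition 4. Conversely, suppose that $\Gamma_i(F)$ is disconnected. Then $F\not\equiv\Sigma^*$, so $F$ is equivalent to a frame. By Lemma 3(b,c), $y$ lies in the component of $x$ or of $z$ for each $(x,y,z)\in\mathcal T$. The components therefore form a solution. ∎

### 4.4 Process Trees

A *process tree with unique labels* [12] is built from distinct symbols and $\varepsilon$ by concatenation, disjunction, interleaving and an operator $\circlearrowleft(G,H)$ with language $L(G)(L(H)L(G))^*$. Every SOIRE can be written as such a tree.

**Corollary 1.** Computing a minimal process tree with unique labels for a given sample is NP-hard.

*Proof.* Simplify away all subtrees without symbols. What remains is a SOIRE that may also contain *redo loops* $\circlearrowleft(G,H)$, in which both operands have symbols. Such an expression is loose exactly when the operands of $\cdot$ and $\&$, and the first operands of redo loops, are all nullable.

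For a loose $Q$, define a SOIRE $Q^\flat$ by replacing its redo loops from the inside out. Replace $\circlearrowleft(G,H)$ by $(\alpha(G)\cup\alpha(H))^*$ if $H$ is nullable, and by $G\ \&\ \alpha(H)^*$ otherwise. Induction shows that

- $L(Q)\cup\{\varepsilon\}$ is closed under factors,
- $L(Q^\flat)\subseteq L(Q)$, and
- $Q$ and $Q^\flat$ accept the same strings of length at most two.

So Lemma 1 holds with (a) restricted to factors. This is all that the proofs of Proposition 3 and Lemma 3 use from it.

The proof of Proposition 3 needs three additions. In Step 1, the first operand of each redo loop is nullable, because the symbols of the second operand begin strings of $S_0$. In Step 2, the same argument shows that no tie lies below a redo loop, so redo loops are loose. In Step 4, a redo loop outside the scope of every $+$ and every other redo loop has at most one pass. It therefore accepts all strings of length two over its alphabet $A$, and is equivalent to $A^*$.

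Thus a process tree accepting $S$ is equivalent to $\Sigma^*$, or to a frame whose fillers may contain redo loops. Replacing each filler $Q$ by $Q^\flat$ keeps the blocked pairs and adds no strings. By Lemma 3 the result still accepts $S$. So every minimal process tree for $S$ is equivalent to a minimal SOIRE, and its graphs $\Gamma_i$ decide satisfiability. ∎

## 5 Minimal Conflict-Free SOIREs

Both hardness proofs place an interleaving under an iteration. We now show that for conflict-free expressions a minimal one can be found efficiently.

**Theorem 2.** A minimal conflict-free SOIRE for a given sample can be computed in polynomial time.

Colazzo et al. [5] describe conflict-free languages by constraints on order and on co-occurrence. Our algorithm follows this division. It first fixes a minimal order relation, and then adds co-occurrence requirements greedily.

### 5.1 The Order Relation

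For a set of strings $L$, let $\mathrm{ord}(L)$ be the set of pairs $(a,b)$ with $a\ne b$ such that $a$ occurs before $b$ in some string of $L$. We write $\mathrm{ord}(E)$ for $\mathrm{ord}(L(E))$.

Let $R$ be a set of pairs of distinct symbols of $A$. A *split* is a partition $(A_1,A_2)$ of $A$ into nonempty sets such that the pairs of $R$ between the two sides are

- none (type $|$),
- exactly those of $A_1\times A_2$ (type $\cdot$), or
- all pairs in both directions (type $\&$).

The relation $R$ is a *directed cograph* [7] if $|A|=1$, or if it has a split whose two sides are directed cographs. Restrictions of directed cographs are directed cographs. For conflict-free $E$, the relation $\mathrm{ord}(E)$ is a directed cograph, where a subexpression $B^+$ counts as an interleaving of its symbols.

All splits of $R$ have the same type. Indeed, the three types make $R$ disconnected, connected but not strongly connected, and strongly connected, respectively. Splitting with this type as long as possible partitions $A$ into *children*, which are linearly ordered if the type is $\cdot$. The children are unique, because a split that cut a child would induce a split of that child of the same type. Repeating the process in each child gives the *cotree* of $R$.

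Minimal completions of undirected cographs are studied in [14]. For the directed case we use the sandwich argument of Golumbic, Kaplan and Shamir [11].

**Lemma 4.** An inclusion-minimal directed cograph $R\supseteq\mathrm{ord}(S)$ on $\Sigma$ can be computed in polynomial time.

*Proof.* We first decide, for relations $R_0\subseteq R_1$ on at least two symbols, whether a directed cograph lies between them. Call $(A_1,A_2)$ *feasible* for a type if the pairs that the type prescribes between the sides include those of $R_0$ and belong to $R_1$.

This is a separate condition on each $(a,b)\in A_1\times A_2$. Draw an arc $a\to b$ whenever it fails. A feasible partition exists exactly when this digraph is not strongly connected.

If no type has a feasible partition, the answer is no. Otherwise take any feasible partition and recurse on both sides. This is correct because a directed cograph between $R_0$ and $R_1$ restricts to both sides, and answers for the two sides can be combined.

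Now let $R_0=\mathrm{ord}(S)$ and let $R_1$ contain all pairs. Go through the pairs outside $R_0$, and delete each from $R_1$ if the answer remains yes. At the end no pair can be deleted, so $R_1$ is a minimal directed cograph containing $R_0$. ∎

### 5.2 Requirements

Fix a cotree node of type $\odot\in\{\cdot,\&\}$, with set of children $X$. Suppose that a conflict-free expression $E_C$ with alphabet $C$ has been chosen for each $C\in X$. A child is *repeatable* if it is a single symbol $a$ and $E_C=a^+$.

A *unit* is a set $\{C\}$ with $E_C$ not nullable. If $\odot=\&$, every nonempty set of repeatable children is also a unit. A *requirement* is a pair $(u,D)$, where $u$ is a unit, $u\subsetneq D\subseteq X$, and $D$ is an interval if $\odot=\cdot$. A string *meets* a set of children if it contains a symbol of one of them. It *satisfies* $(u,D)$ if it meets $u$ or does not meet $D$.

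A set $\Phi$ of requirements is a *system* if any two distinct members $(u,D)$ and $(u',D')$ satisfy three conditions:

1. $u\cap u'=\emptyset$.
2. $D$ and $D'$ are disjoint, or one contains the other.
3. If $D'\subsetneq D$, then $u\cap D'=\emptyset$.

The sets $D$ are the *groups* of $\Phi$. A requirement or system is *valid* if every string of $S$ satisfies it. Let $L(\Phi)$ consist of the nonempty strings $w$ over the alphabet of the node such that

- $\pi_C(w)\in L(E_C)\cup\{\varepsilon\}$ for every child $C$,
- the children appear in order if $\odot=\cdot$, and
- $w$ satisfies all requirements of $\Phi$.

*From expressions to systems.* Let $F$ be built by $\odot$ and $?$ from *pieces* that together cover the children, in order if $\odot=\cdot$. A piece has one of two forms:

- an expression $F_C$ with $L^\circ(F_C)=L^\circ(E_C)$ that is nullable whenever $E_C$ is;
- if $\odot=\&$, an expression $B^+$ over a set of repeatable children.

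The children of a non-nullable piece form a unit $u$. Take the largest subexpression that contains this piece with no $?$ on the path down to it, and let $D$ be the set of children it covers. Let $\Phi_F$ consist of the resulting pairs $(u,D)$ with $D\ne u$.

Conditions 1 and 2 are immediate. Condition 3 holds because every group other than $X$ lies directly below a $?$. So $\Phi_F$ is a system. A derivation may skip exactly those optional subexpressions on which the string has empty projection, and it must use every other piece. Hence
$$L^\circ(F)=L(\Phi_F).\tag{1}$$
If $F$ is not nullable, then either $X$ is a group of $\Phi_F$, or $F$ is a single piece $B^+$.

*From systems to expressions.* Let $D$ be a group of $\Phi$, or $X$ itself. A child in $D$ is *free in $D$* if it lies in no smaller group and in no unit $u$ with $(u,D)\in\Phi$. The *items* of $D$ are its free children and the maximal groups properly contained in it. Define $G_D$ by combining the following with $\odot$, in order:

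- the expression $E_C$ or $B^+$ of each unit $u$ with $(u,D)\in\Phi$;
- $E_C^?$ for each child $C$ that is free in $D$;
- $G_{D'}^?$ for each maximal group $D'\subsetneq D$.

Put $E(\Phi)=G_X$. Its system is $\Phi$, so $L^\circ(E(\Phi))=L(\Phi)$ by (1). If $X$ is a group, then $E(\Phi)$ is not nullable.

**Lemma 5.** One can compute in polynomial time a valid system $\Phi$ such that every valid system $\Psi$ with $L(\Psi)\subseteq L(\Phi)$ equals $\Phi$.

*Proof.* Start with the empty system. Call a new requirement *addable* if adding it gives a valid system, and call a unit *usable* if it occurs in an addable requirement. While there is a usable unit, choose an inclusion-minimal one, $u$, and add an addable $(u,D)$ with $D$ inclusion-maximal. The chosen units are disjoint, so there are at most $|X|$ rounds. Let $\Phi$ be the result.

*Correctness.* Let $\Psi$ be valid with $L(\Psi)\subseteq L(\Phi)$. Suppose that $\Psi$ contains the requirements chosen before $(u,D)$. We show that it contains $(u,D)$.

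Let $x\in D\setminus u$. We claim that some $(u',D')\in\Psi$ has $x\in D'$ and $u'\subseteq u$. Suppose not. For each $(u',D')\in\Psi$ with $x\in D'$, pick a child in $u'\setminus u$. Let $T$ consist of $x$ and the picked children.

A group of $\Psi$ that avoids $x$ also avoids $T$. Otherwise it would intersect one of these units $u'$ and be properly contained in the corresponding $D'$, against condition 3. Now concatenate, in order, one nonempty string of $E_C$ for each $C\in T$. The result is in $L(\Psi)$ and violates $(u,D)$. This contradiction proves the claim.

Since $u'\subseteq u$, the requirement $(u',D')$ is not one of those chosen earlier. It was therefore addable when $(u,D)$ was chosen, and the minimality of $u$ gives $u'=u$. The system $\Psi$ has only one requirement with unit $u$, so the same $D'$ serves every $x$. Hence $D\subseteq D'$, and the maximality of $D$ gives $D'=D$.

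By induction $\Phi\subseteq\Psi$. Any further member of $\Psi$ would be addable to $\Phi$, so $\Psi=\Phi$.

*Running time.* For $\odot=\cdot$ there are polynomially many requirements, so let $\odot=\&$. Suppose that $(u,D)$ extends the current system, and let $D_0$ be the smallest group containing $D$, or $X$ if there is none. Conditions 1–3 say exactly that $u$ consists of children free in $D_0$, and that $D$ is either $D_0$ or the union of $u$ with further items of $D_0$.

Such a unit $u$ is therefore usable if and only if $(u,D_0)$ is a valid requirement, or $(u,u\cup x)$ is valid for some further item $x$. The largest choice of $D$ is $D_0$ in the first case. Otherwise it is the union of $u$ with all such items $x$.

Enlarging $u$ preserves the validity of these requirements. So to test whether a set $W$ of children contains a usable unit, it suffices to try

- the singletons in $W$, and
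- for each $D_0$, the set of repeatable children in $W$ that are free in $D_0$, with at most one child removed.

Start from $W=X$ and delete children as long as the test succeeds. What remains is a minimal usable unit. ∎

### 5.3 The Algorithm

**Algorithm 1.** Input: a sample $S$. Output: a minimal conflict-free SOIRE.

1. Compute $R$ by Lemma 4, and compute its cotree.
2. For each leaf $a$, put $E_{\{a\}}=a^+$ if some string of $S$ contains $a$ twice, and $E_{\{a\}}=a$ otherwise.
3. Process the inner nodes $A$ bottom-up.
   - At a node of type $|$, let $E_A$ be the disjunction of the expressions of its children.
   - At any other node, compute $\Phi$ by Lemma 5. If the type is $\&$, all children are repeatable and $\Phi=\emptyset$, put $E_A=A^+$. Otherwise put $E_A=E(\Phi)$.
4. Return $E_\Sigma^?$ if $\varepsilon\in S$, and $E_\Sigma$ otherwise.

*Proof of Theorem 2.* The running time is polynomial by Lemmas 4 and 5. At nodes of type $\cdot$ or $\&$ we have $L^\circ(E_A)=L(\Phi)$, also when $E_A=A^+$. By induction, $\mathrm{ord}(E_A)$ is the restriction $R_A$ of $R$ to $A$, and $\pi_A(S)\subseteq L(E_A)\cup\{\varepsilon\}$. So the output accepts $S$.

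We prove the following claim by induction on the cotree.

> Let $F$ be conflict-free with alphabet $A$. Suppose that $\mathrm{ord}(F)=R_A$, $\pi_A(S)\subseteq L(F)\cup\{\varepsilon\}$ and $L^\circ(F)\subseteq L^\circ(E_A)$. Then $L^\circ(F)=L^\circ(E_A)$, and $F$ is nullable whenever $E_A$ is.

For leaves this is clear. At an inner node, remove from the top of $F$ all occurrences of $?$ and of the node's operator. By the uniqueness of children, each remaining subexpression has a child $C$ as its alphabet, and we call it $F_C$. The only exception is at a node of type $\&$, where a subexpression $B^+$ may cover several single-symbol children. These are repeatable, because $L^\circ(F)\subseteq L^\circ(E_A)$.

No $F_C$ is in the scope of a $+$, so $L^\circ(F_C)$ is the set of nonempty projections of $L(F)$ on $C$. The induction hypothesis therefore applies to each $F_C$. For type $|$ the claim follows at once.

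For the other two types, $F$ is now known to be built from pieces as in Section 5.2. By (1), $\Phi_F$ is valid and $L(\Phi_F)\subseteq L(\Phi)$. Lemma 5 gives $\Phi_F=\Phi$, so $L^\circ(F)=L^\circ(E_A)$. If $F$ is not nullable, then either $X$ is a group of $\Phi$, or $F=A^+$ and $\Phi=\emptyset$. In both cases $E_A$ is not nullable. This proves the claim.

Let $E$ be the output, and let $F$ be conflict-free with $S\subseteq L(F)\subseteq L(E)$. Then $\mathrm{ord}(S)\subseteq\mathrm{ord}(F)\subseteq R$, so $\mathrm{ord}(F)=R$ by the minimality of $R$. The claim at the root shows that $E$ and $F$ have the same nonempty strings. If $E$ is nullable, then $\varepsilon\in S$ or $E_\Sigma$ is nullable, and in both cases $F$ is nullable. Hence $F\equiv E$. ∎

As an illustration, take the sample $\{abcd,\ aadbc,\ bdd\}$ of [16]. Its order relation is already a directed cograph, with cotree $a\cdot((b\cdot c)\ \&\ d)$. The leaves receive $a^+$, $b$, $c$ and $d^+$. At the lowest node, $c$ requires $b$, which gives $bc^?$. At the node of type $\&$, both children are required. At the root, only the second child is required. The output is $a^*(bc^?\ \&\ d^+)$. Its language is strictly smaller than that of the SIRE $a^*bc^?\ \&\ d^+$ obtained in [16].

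## 6 Conclusion

Unless P = NP, no polynomial-time learner can guarantee a minimal SOIRE or a minimal process tree with unique labels. The guarantee can be achieved for conflict-free SOIREs, which include the subclasses learned in [8, 13, 16].

Two questions remain open. The first is whether minimal expressions can be found efficiently when arbitrary SOREs may be iterated but interleavings may not. This class contains both the SOREs and the conflict-free SOIREs. The second is whether inclusion of SOIREs belongs to PSPACE.
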